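# Three Fixed Projections in a Larger Space Generate Every Nonexpansive Self-Mapping of a Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract** For every $d$ we construct two hyperplanes and one compact convex semialgebraic set in $\mathbb R^{2d+4}$ such that every nonexpansive self-mapping of the unit ball of $\mathbb R^d$ is a uniform limit of products of the three metric projections. Only the order of the projections depends on the mapping. These sets have no common point, and we show that this is unavoidable. For a separable Hilbert space $H$ and a given $\rho<1$, we also construct two closed subspaces and one closed convex set in a larger Hilbert space, meeting exactly at the origin. Products of their projections approximate, uniformly on compact sets, every $\rho$-Lipschitz self-mapping of $H$ that fixes the origin. In both theorems the number three is optimal. As a consequence, the same mappings are approximated by products of the steps $I-(a_nA+(1-a_n)B)$ of the modified variational inequality problem. Here $A,B$ is one fixed pair of inverse strongly monotone mappings on a larger space, and only the weights $a_n$ are chosen.

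**MSC:** 47H09; 47H05; 90C33

**Keywords:** nonexpansive mapping; products of projections; inverse strongly monotone mapping; modified variational inequality problem

## 1. Introduction

All Hilbert spaces in this article are real. Let $C$ be a nonempty closed convex subset of a Hilbert space $H$. We write $P_C$ for the metric projection onto $C$, and $Fix(T)$ for the fixed point set of a mapping $T$.

**Definition 1.1.** A mapping $T:C\to H$ is called

(1) *$\rho$-Lipschitz* if $\|Tx-Ty\|\le\rho\|x-y\|$ for all $x,y\in C$, and *nonexpansive* if this holds with $\rho=1$;

(2) *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$ for all $x,y\in C$, and *firmly nonexpansive* if this holds with $\alpha=1$.

**Definition 1.2.** Let $\mathcal G$ be a family of self-mappings of a Hilbert space containing $H$. A *word* in $\mathcal G$ is a finite, possibly empty, composition of members of $\mathcal G$, which are called its *letters*. We say that $\mathcal G$ *generates* $T:C\to H$ if some sequence of words converges to $T$ uniformly on every compact subset of $C$.

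For $A:C\to H$, the solution set of the *variational inequality problem* is
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
Given also a bifunction $F$ and a convex function $\varphi$, the *generalized mixed equilibrium problem* asks for $x\in C$ such that
$$F(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

In 2013, Kangtunyakarn [2] showed that if $A,B$ are inverse strongly monotone and their variational inequalities have a common solution, then
$$VI(C,aA+(1-a)B)=VI(C,A)\cap VI(C,B),\quad\forall a\in(0,1).\tag{1.2}$$
In 2021, Khuangsatung, Suantai and Kangtunyakarn [1] extended (1.2) to problem (1.1). Their iteration uses the mappings $a_nA+(1-a_n)B$ with varying weights, two equilibrium resolvents, and an $S$-mapping that collects an infinite family of mappings. Their bifunctions are monotone, vanish on the diagonal and satisfy $F(x,z)\le F(x,y)+F(y,z)$. These conditions force $F(x,y)=-F(y,x)$, and then equality in the triangle inequality. The two resolvents are therefore proximal mappings of convex functions.

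This raises a question about the reach of such schemes. By (1.2), the weight has no influence on the solution set. How much influence do the weights have on the mapping that the iteration computes? Can two fixed mappings coming from convex minimization reproduce general equilibrium resolvents, or all members of an infinite family?

For linear mappings, the number three has a long history. In 1955, Davis [3] proved that three orthogonal projections generate all bounded operators on a separable Hilbert space as a von Neumann algebra. This uses linear combinations as well as products. Oikhberg [4] studied which operators are finite products of orthogonal projections, with factors depending on the operator.

Products of finitely many orthogonal projections, taken in any order, converge weakly by the theorem of Amemiya and Ando [5]. Dye and Reich [6] proved the same for three closed convex sets with a common point. Paszkiewicz [7] showed that norm convergence can fail for five subspaces, and Kopecká and Müller [8] reduced the number to three; see also [9].

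Recently, Goujon [10] proved that ReLU networks with weight matrices of norm at most one are dense among the nonexpansive mappings between Euclidean spaces. Murari, Furuya and Schönlieb [11] obtained such theorems for several architectures. These results approximate a nonexpansive mapping by a composition of simple ones. The factors and the dimensions of the intermediate spaces depend on the mapping and on the accuracy.

Motivated by [1] and these results, we fix the factors before the mapping is given. We prove the following.

- Two hyperplanes and one compact convex semialgebraic set in $\mathbb R^{2d+4}$ have projections that generate every nonexpansive self-mapping of the unit ball of $\mathbb R^d$ (Theorem 3.1).
- For separable $H$ and fixed $\rho<1$, three closed convex sets in a larger Hilbert space, with intersection $\{0\}$, have projections that generate every $\rho$-Lipschitz $T:H\to H$ with $T0=0$ (Theorem 3.2).
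- Two sets never suffice, and no finite family of sets with a common point allows $\rho=1$ (Theorem 3.3).

Corollary 3.4 transfers the first two statements to one fixed pair $A,B$ with varying weights. These are representation theorems. We do not bound the lengths of the words, and we do not claim that the dimension $2d+4$ is minimal.

## 2. Preliminaries

We begin with standard facts. A *positive contraction* is a self-adjoint linear operator $G$ with $0\le G\le I$.

**Lemma 2.1.** (See, for example, [12].)

(1) *A point $p\in C$ equals $P_Cx$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in C$. The mapping $P_C$ is firmly nonexpansive, $I-P_C$ is the gradient of $\frac12\operatorname{dist}(\cdot,C)^2$, and*
$$\|P_Cx-z\|^2\le\|x-z\|^2-\operatorname{dist}(x,C)^2,\quad\forall z\in C.$$

(2) *If a firmly nonexpansive self-mapping of a Euclidean space has a fixed point, then its powers converge pointwise to a nonexpansive retraction onto its fixed point set.*

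(3) *For subspaces $W,Z$ of a Euclidean space, $(P_WP_Z)^r\to P_{W\cap Z}$. The powers of a positive contraction on a Hilbert space converge pointwise to the projection onto its fixed point set.*

Let $\mathcal G$ be a family of nonexpansive self-mappings. For tuples $\mathbf x=(x_1,\dots,x_M)$ and $\mathbf y=(y_1,\dots,y_M)$, always with $M\ge2$, put
$$\Delta(\mathbf x,\mathbf y)=\inf_w\max_i\|wx_i-y_i\|,$$
where $w$ runs over the words in $\mathcal G$. Mappings act on tuples entry by entry.

**Lemma 2.2.** *We have*
$$\Delta(\mathbf x,\mathbf y)\le\max_i\|x_i-y_i\|,\qquad\Delta(\mathbf x,\mathbf z)\le\Delta(\mathbf x,\mathbf y)+\Delta(\mathbf y,\mathbf z).$$
*If $T$ is nonexpansive on a separable set $C$ and $\Delta(\mathbf x,T\mathbf x)=0$ for all tuples in $C$, then $\mathcal G$ generates $T$.*

*Proof.* The empty word gives the first inequality. The second follows from $\|w'wx-z\|\le\|wx-y\|+\|w'y-z\|$. For the last assertion, choose $w_n$ within $1/n$ of $T$ at the first $n$ points of a dense sequence. All the mappings are nonexpansive, so the convergence is uniform on compact sets. ∎

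**Lemma 2.3.** *Let $p_1,\dots,p_M$ be continuously differentiable curves on $[t_0,t_1]$ in a Hilbert space, and suppose that*
$$\langle p_i'(t),p_j(t)-p_i(t)\rangle>0\quad\text{for all }t\text{ and all }i\ne j.$$
*Then finitely many projections onto half-spaces, each moving only one entry, carry $(p_i(t_0))_i$ to $(p_i(t_1))_i$. If also $\langle p_i'(t),-p_i(t)\rangle>0$ for all $i$ and $t$, the half-spaces can be chosen to contain $0$.*

*Proof.* Divide the interval into equal parts $[t,t+h]$, and put $v_i=(p_i(t+h)-p_i(t))/h$. By compactness and uniform continuity, for small $h$ the half-space
$$\{z:\langle v_i,z-p_i(t+h)\rangle\ge0\}$$
contains $p_j(t)$ and $p_j(t+h)$ for every $j\ne i$. Under the additional hypothesis it also contains $0$. Its projection sends $p_i(t)$ to $p_i(t+h)$. Apply these projections for $i=1,\dots,M$ on each subinterval in turn. ∎

The next lemma still lets the half-spaces depend on the data, and in this respect it resembles the results of [10, 11]. We need it with a prescribed common point or with a fixed dimension. The curves in its proof are the leapfrog motion of Alexander [13] (see also [14]), with additional coordinates.

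**Lemma 2.4.** *Let $\delta>0$.*

(1) *Let $\mathbf x,\mathbf y$ be tuples in an infinite-dimensional Hilbert space $H$, with $\|y_i-y_j\|\le\|x_i-x_j\|$ and $\|y_i\|\le\|x_i\|$ for all $i,j$. Then some product $S$ of projections onto half-spaces containing $0$ satisfies $\|Sx_i-y_i\|\le2\delta$ for all $i$.*

(2) *Let $\mathbf x,\mathbf y$ be tuples in $\mathbb R^d\subset\mathbb R^{2d+1}$, with $\|y_i-y_j\|<\|x_i-x_j\|$ for $i\ne j$. Then there are tuples $\mathbf x',\mathbf y'$ in $\mathbb R^{2d+1}$, entrywise within $\delta$ of $\mathbf x,\mathbf y$, and an isometry $g$ of $\mathbb R^{2d+1}$ with the following property. Finitely many projections onto half-spaces, each moving only one entry, carry $\mathbf x'$ to $g\mathbf y'$.*

*Proof.* (1) Put $m_i=(x_i+y_i)/2$, $d_i=(x_i-y_i)/2$ and $b_{ij}=\langle d_i,m_i-m_j\rangle$. The hypotheses say that $b_{ij}+b_{ji}\ge0$ and $\langle d_i,m_i\rangle\ge0$.

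Let $Y$ be the span of the given points, and regard $Y\oplus Y\oplus\mathbb R^M$ as a subspace of $H$ whose first summand is $Y$ itself. Let $\Omega$ be the skew-symmetric matrix with $\langle\Omega e_i,e_j\rangle=(b_{ji}-b_{ij})/2$. For $0\le t\le\pi$, put $r(t)=\delta e^{-t}$, choose $\theta$ with $\theta'(t)=\sin t/r(t)^2$, and define
$$p_i(t)=\big(m_i+d_i\cos t,\ d_i\sin t,\ r(t)\exp(\theta(t)\Omega)e_i\big).$$
For $i\ne j$, the first two components contribute $b_{ij}\sin t$ to $\langle p_i',p_j-p_i\rangle$. The third contributes $r^2+\frac12(b_{ji}-b_{ij})\sin t$. Hence
$$\langle p_i',p_j-p_i\rangle=r^2+\tfrac12(b_{ij}+b_{ji})\sin t>0.$$
Also $\langle p_i',-p_i\rangle=r^2+\langle d_i,m_i\rangle\sin t>0$. The points $p_i(0)$ and $p_i(\pi)$ are within $\delta$ of $x_i$ and $y_i$, respectively. Lemma 2.3 and nonexpansiveness give the result.

(2) For small $\gamma>0$ and $\gamma\le t\le\pi/2-\gamma$, define
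$$p_i(t)=\Big(x_i\cos t,\ y_i\sin t,\ \gamma(\|x_i\|^2-\|y_i\|^2)+\frac{\sin^2t}{4\gamma}\Big).$$
Expanding the inner product gives
$$\langle p_i',p_j-p_i\rangle=\tfrac12\sin t\cos t\,\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big)>0.$$
Let $g(x,y,s)=(y,x,s+\cos^2\gamma/(4\gamma))$. As $\gamma\to0$, we have $p_i(\gamma)\to(x_i,0,0)$ and $g^{-1}p_i(\pi/2-\gamma)\to(y_i,0,0)$. Apply Lemma 2.3. ∎

The last lemma is a version of the linear construction of Paszkiewicz [7] and of Kopecká and Paszkiewicz [9]. We include the proof because we need the position of the fixed vector.

**Lemma 2.5.** *Let $W$ be a plane with orthonormal basis $u,v$, and let $0<\varepsilon<1$. There are a Euclidean space $N$, an invertible positive contraction $G$ on $W\oplus N$, a unit vector $k\in\mathbb Rv\oplus N$, and a word $\psi$ in $G$ and $P_W$ such that*
$$Fix(G)=\mathbb Rk,\qquad0<\|k-v\|<\varepsilon,\qquad\|\psi-\langle\cdot,u\rangle v\|<\varepsilon.$$

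*Proof.* Choose $q$ with $1-\cos^q(\frac{\pi}{2q})<\varepsilon/2$. For $0\le i\le q$, put $h_i=v\cos\frac{i\pi}{2q}+u\sin\frac{i\pi}{2q}$. Let $N$ have orthonormal basis $z_0,\dots,z_q$. We choose successively $\alpha_i\in(0,\varepsilon)$ and integers $r_i$ so that the spaces $Z_i=\operatorname{span}\{h_l+\alpha_lz_l:l\le i\}$ satisfy
$$\|(P_WP_{Z_i})^{r_i}-P_{\mathbb Rh_i}\|<\frac{\varepsilon}{2(q+1)}.\tag{2.1}$$
Given the earlier choices, first set $\alpha_i=0$. Then $Z_i\cap W=\mathbb Rh_i$, so Lemma 2.1(3) provides $r_i$. The spanning vectors are linearly independent, so (2.1) persists for small $\alpha_i>0$.

Put $Z_{q+1}=W\oplus N$. For a large integer $s$, let $G$ be the identity on $Z_0$, and multiplication by $\exp(-s^{2(l-q-1)})$ on $Z_l\ominus Z_{l-1}$ for $1\le l\le q+1$. As $s\to\infty$, the power of $G$ with exponent $s^{2(q-i)+1}$ tends to $P_{Z_i}$. Fix $s$ so large that (2.1) remains true with these powers in place of $P_{Z_i}$.

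The product $\psi$ of the resulting words is within $\varepsilon/2$ of
$$P_{\mathbb Rh_0}\cdots P_{\mathbb Rh_q}=\cos^q\Big(\frac\pi{2q}\Big)\langle\cdot,u\rangle v.$$
Finally, take $k=(v+\alpha_0z_0)/\sqrt{1+\alpha_0^2}$. ∎

## 3. Main Result

In both constructions of this section, $C_0$ is a closed linear subspace containing the given space. We use only words in the two self-mappings
$$U=P_{C_0}P_{C_2}|_{C_0},\qquad V=P_{C_0}P_{C_1}|_{C_0}\tag{3.1}$$
of $C_0$, and $\Delta$ refers to the family $\{U,V\}$. Recall that a set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities.

**Theorem 3.1.** *For every $d\ge1$ there are linear hyperplanes $C_0,C_1$ and a compact convex semialgebraic set $C_2$ in $\mathbb R^{2d+4}$, with $\mathbb R^d\subset C_0$, that have the following property. The mappings $U,V$, and hence the three projections, generate every nonexpansive self-mapping of the closed unit ball of $\mathbb R^d$.*

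*Proof.* Two of the coordinates will select a convex set, which then acts on the remaining coordinates. The proof has five steps.

**Step 1.** We construct the sets.

Put $q=2d+1$ and $X=\mathbb R^q\times\mathbb R$. Let $\mathbb B$ be the closed ball of radius $8$ about $0$ in $X$. The ambient space is $X\times\mathbb R^2$, with coordinates $(t,h)$ in the last factor. Put
$$C_0=X\times\{h=0\},\qquad C_1=X\times\{t=2h\}.$$
Writing points of $C_0$ as $(x,t)$, we have $V(x,t)=(x,4t/5)$. We identify $x\in X$ with $(x,0)$.

Let $D\subset\mathbb R^2$ be the closed disc with center $(1,2)$ and radius $1$. For $0\le t\le1$, the point $P_D(t,0)$ lies on the lower semicircle and has abscissa
$$\chi(t)=1+\frac{t-1}{\sqrt{(t-1)^2+4}}.$$
We have $0<\chi'\le1/2$, $\chi(1)=1$, and
$$\chi(0)=1-\frac1{\sqrt5}<\frac35,\qquad\chi(\chi(0))=1-\frac1{\sqrt{21}}>\frac34.$$
Let $\Gamma_0$ consist of the points of the lower semicircle with abscissa in $\{\chi(0)\}\cup[3/4,1]$.

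Consider the following finitely many one-parameter families of subsets of $X$.

(a) The hyperplanes
$$\{(x,s):(\langle\nu,x\rangle-b)\sin\theta=s\cos\theta\},\quad0\le\theta\le\pi.$$
There is one family for each of the pairs $(\nu,b)=(e_i,0)$ with $i\le q$, $(\nu,b)=((3e_i+4e_{i+1})/5,0)$ with $i<q$, and $(\nu,b)=(e_1,1/2)$.

(b) The half-spaces $\{(x,s):\langle e_1,x\rangle\le b\}$, $0\le b\le5$.

Each family is parametrized by a semicircle or an interval. Transfer these parametrizations, by semialgebraic homeomorphisms, to disjoint closed arcs of the lower semicircle of $D$ with abscissae in $[3/5,7/10]$. Let $\Gamma_1$ be the union of these arcs, and let $K_y$ be the set assigned to $y\in\Gamma_1$. Every $K_y$ meets $\mathbb B$. Define
$$C_2=\operatorname{conv}\Big((\mathbb B\times\Gamma_0)\cup\{(x,y):y\in\Gamma_1,\ x\in K_y\cap\mathbb B\}\Big).$$
The set in parentheses is compact and semialgebraic. So is $C_2$, by the theorems of Carathéodory and Tarski–Seidenberg [15]. Moreover, $C_2\subset\mathbb B\times D$. Since every $y\in\Gamma_1$ is an extreme point of $D$,
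$$\{x:(x,y)\in C_2\}=K_y\cap\mathbb B,\quad\forall y\in\Gamma_1.\tag{3.2}$$

**Step 2.** We show that the set
$$Z=\{t\in[0,1]:\text{some word sends }(x,0)\text{ to }(x,t)\text{ for all }x\in\mathbb B\}$$
is dense in $[0,1]$.

If $x\in\mathbb B$ and $P_D(t,0)\in\Gamma_0$, then the projection of $(x,t,0)$ onto $X\times D$ belongs to $C_2$. Hence $U(x,t)=(x,\chi(t))$. It follows that $Z$ contains all iterates $\chi^m(0)$, and these tend to $1$. Also, if $t\in Z$, then $4t/5\in Z$, and $\chi(t)\in Z$ whenever $\chi(t)\ge3/4$. In particular, $4/5\in\overline Z$.

Suppose that $Z$ is not dense, and take a longest open interval $O\subset(0,1)$ disjoint from $Z$. It lies in $(0,4/5)$ or in $(4/5,1)$. In the first case $\frac54O$ is a longer such interval, and in the second case $\chi^{-1}(O)$ is one. This is a contradiction.

**Step 3.** We show that for each $K=K_y$ there is a nonexpansive retraction $R_K$ of $X$ onto $K\cap\mathbb B$ such that
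$$\Delta(\mathbf x,R_K\mathbf x)=0\quad\text{for all tuples in }\mathbb B.\tag{3.3}$$

Choose $t\in[0,1]$ with $P_D(t,0)=y$. Let $Rx\in\mathbb B$ be the $X$-component of $P_{C_2}(x,t,0)$. By Step 2, words bring $(x,0)$ arbitrarily close to $(x,t)$, uniformly for $x\in\mathbb B$. Also $V^mU(x,t)\to(Rx,0)$. Thus $\Delta(\mathbf x,R\mathbf x)=0$ for tuples in $\mathbb B$.

The mapping $R$ is firmly nonexpansive because $P_{C_2}$ is. It fixes every point of $K\cap\mathbb B$. Conversely, suppose that $P_{C_2}(x,t,0)=(x,y')$. Apply Lemma 2.1(1) with a point of $(K\cap\mathbb B)\times\{y\}$. This gives $\langle(t,0)-y',y-y'\rangle\le0$, so $y'$ is at least as close to $(t,0)$ as $y$ is. Since $y'\in D$, we get $y'=y$, and then $x\in K\cap\mathbb B$ by (3.2).

Hence $Fix(R)=K\cap\mathbb B$. By Lemmas 2.1(2) and 2.2, the mapping $R_K=\lim_mR^m$ satisfies (3.3).

**Step 4.** We show that $\Delta(\mathbf x,S\mathbf x)=0$ for tuples in $\mathbb R^q$ with entries of norm at most $5$, in two cases:

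- $S$ is the reflection in $\{\langle\nu,\cdot\rangle=b\}$ for a pair $(\nu,b)$ from (a);
- $S$ is the projection onto $\{\langle e_1,\cdot\rangle\le0\}$.

We first compare $R_K$ with $P_K$. Let $x\notin K$, $p=P_Kx$ and $\delta=\|x-p\|$, and assume that $\|p\|\le7$. Let $\Sigma$ be $K$ in case (a) and the boundary of $K$ in case (b). Then
$$\|R_Kx-p\|\le\delta,\qquad\|P_\Sigma R_Kx-p\|\le\delta^2/2.\tag{3.4}$$
The first inequality holds because $R_Kp=p$. For the second, put $z=P_\Sigma R_Kx$ and suppose that $z\ne p$. The point $w=p-(z-p)/\|z-p\|$ lies in $\Sigma\cap\mathbb B$. Therefore
$$1+\|z-p\|=\|z-w\|\le\|x-w\|=\sqrt{1+\delta^2}\le1+\delta^2/2.$$

Consider a family in (a). For $x\in\mathbb R^q$ with $\|x\|\le5$, put $\lambda=\langle\nu,x\rangle-b$ and
$$x(\theta)=(x-\lambda\nu+\lambda\nu\cos\theta,\ \lambda\sin\theta).$$
This point lies on the hyperplane $K(\theta)$ with parameter $\theta$, and it moves from $x$ to the reflection of $x$. All these hyperplanes contain $b\nu$, and $\|x(\theta)-b\nu\|\le11/2$. So $x(\theta)$ and its projections onto them have norm at most $6$.

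For small $\beta>0$, the point $x(\theta)$ is at distance $|\lambda|\sin\beta$ from $K(\theta+\beta)$. Its projection is at distance $|\lambda|(1-\cos\beta)$ from $x(\theta+\beta)$. By (3.4),
$$\|R_{K(\theta+\beta)}x(\theta)-x(\theta+\beta)\|=O(\beta^2),$$
uniformly in $x$ and $\theta$. Add $\pi/\beta$ such errors, using (3.3) and Lemma 2.2, and let $\beta\to0$. This proves the first case.

For the second case, apply the retractions of family (b) with $b=5-\beta,5-2\beta,\dots,0$. They fix $0$, so norms remain at most $5$. At each stage the current point is within $\beta$ of the next half-space. By (3.4), its component orthogonal to $e_1$ changes by at most $5\beta/2$ in total. A point with nonpositive first coordinate never moves. Any other point ends with first coordinate in $[-\beta,0]$, by the first inequality in (3.4) applied to its last move. Letting $\beta\to0$ proves the second case.

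**Step 5.** We complete the proof.

The reflections with normals $e_i$ and $(3e_i+4e_{i+1})/5$ compose to a plane rotation whose angle has cosine $-7/25$. This angle is an irrational multiple of $\pi$, because $-14/25$ is not an algebraic integer. Rotations in consecutive coordinate planes generate $SO(q)$. Hence the linear reflections from (a) generate a dense subgroup of $O(q)$, and the conclusion of Step 4 holds for every $S\in O(q)$.

The reflections with $(\nu,b)=(e_1,0)$ and $(e_1,1/2)$ compose to the translation by $e_1$. By conjugation, we obtain every translation by a unit vector on tuples in the ball of radius $4$. Every vector of norm at most $2$ is a sum of two unit vectors. Splitting a longer translation into equal parts and using convexity of the ball, we conclude that
$$\Delta(\mathbf p,g\mathbf p)=0\tag{3.5}$$
whenever $g$ is an isometry of $\mathbb R^q$ and both tuples lie in the ball of radius $3$.

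Let $T$ be a nonexpansive self-mapping of the unit ball of $\mathbb R^d$, and let $\mathbf x$ be a tuple in that ball. We may assume that its entries are distinct. For $0<\delta<1/2$, apply Lemma 2.4(2) with $\mathbf y=(1-\delta)T\mathbf x$. All tuples on the way from $\mathbf x'$ to $g\mathbf y'$ have diameter at most $3$.

Each half-space used there contains all entries of the current tuple except one. Its boundary therefore meets the convex hull of that tuple. Choose an isometry that sends such a boundary point to $0$ and the half-space to $\{\langle e_1,\cdot\rangle\le0\}$. The images of the tuple and of its projection then lie in the ball of radius $3$.

Using (3.5) and Step 4 alternately, we obtain $\Delta(\mathbf x',\mathbf y')=0$. Thus $\Delta(\mathbf x,T\mathbf x)\le3\delta$. Let $\delta\to0$ and apply Lemma 2.2. ∎

This construction relies on the gap between $C_0$ and $C_2$ to keep the selecting coordinate in motion. We now turn to sets with a common point, which corresponds to the hypothesis of (1.2) and of [1].

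**Theorem 3.2.** *Let $H$ be a separable Hilbert space and let $0<\rho<1$. There are a separable Hilbert space, closed linear subspaces $C_0\supset H$ and $C_1$ of it, and a closed convex subset $C_2$, such that*
$$C_0\cap C_1\cap C_2=\{0\}$$
*and the mappings $U,V$ in (3.1) generate every $\rho$-Lipschitz mapping $T:H\to H$ with $T0=0$.*

*Proof.* By enlarging $H$ and replacing $T$ with $TP_H$, we may assume that $H$ is infinite-dimensional. We move the data through a sequence of copies of $H$, in the way that a single vector is moved in [7–9]. Some copies carry a half-space that acts so weakly that it matters only if the data remain there for a long time. The errors made in the first copies do not tend to zero, and they will be cancelled by inversion.

The proof has six steps. We construct $U,V$ first and the sets last.

**Step 1.** We define the two mappings.

Choose $0<\sigma<1/2$ with $\rho\le(1-2\sigma)^2$. Put $\sigma_j=2^{-j}\sigma$ and $\varepsilon_j=\sigma_j/6$. Take orthonormal vectors $e_0,e_1,\dots$, and let $W_j=\operatorname{span}\{e_j,e_{j+1}\}$.

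Apply Lemma 2.5 to $W_j$ and $\varepsilon_j$, with $(u,v)=(e_j,e_{j+1})$ for $j\ge1$ and $(u,v)=(e_1,e_0)$ for $j=0$. This gives $N_j$, $G_j$ and $k_j$. Put
$$E=\overline{\operatorname{span}}\{e_j:j\ge0\}\oplus\bigoplus_{j\ge0}N_j,\qquad E_j=W_j\oplus N_j.$$
We have $k_0\in\mathbb Re_0\oplus N_0$ and $k_j\in\mathbb Re_{j+1}\oplus N_j$ for $j\ge1$. So the vectors $k_j$ are orthonormal. The number $c=\langle k_0,e_0\rangle$ satisfies $0<c<1$ and $1-c^2\le\sigma$.

Reversing a word in self-adjoint operators gives its adjoint. Hence there are words $\psi_j^\pm$ in $G_j$ and $P_{W_j}$, of a common length $m_j$, such that
$$\|\psi_j^+e_j-e_{j+1}\|<\varepsilon_j,\qquad\|\psi_j^-e_{j+1}-e_j\|<\varepsilon_j.\tag{3.6}$$

For positive integers $n_j$ to be chosen, put $\tau_j=\|I-G_j^{1/n_j}\|$ and $\tau_{-1}=0$. Since $G_j$ is invertible, $\tau_j\to0$ as $n_j\to\infty$. Define positive contractions $\hat U,\hat V$ on $E$ as follows.

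- $\hat U$ equals $G_j^{1/n_j}$ on $E_j$ for even $j$, and vanishes on $N_j$ for odd $j$.
- $\hat V$ fixes $e_0$, equals $G_j^{1/n_j}$ on $E_j$ for odd $j$, and vanishes on $N_j$ for even $j$.

Let $L=H\otimes E$ be the Hilbert tensor product. Operators on $E$ act on $L$ through the second factor. For $z\in L$ and $e\in E$, let $z(e)\in H$ be the component determined by $(x\otimes f)(e)=\langle f,e\rangle x$. We identify $H$ with $H\otimes e_0$.

Put $J=\{2,4,6,\dots\}$. Choose a countable dense set of pairs $(\nu,b)$, where $\nu\in H$ is a unit vector and $b\ge0$. List these pairs as $(\nu_j,b_j)$, $j\in J$, with each pair repeated infinitely often. Let $K_j=\{x:\langle\nu_j,x\rangle\le b_j\}$. For numbers $\eta_j\in(0,1)$ to be chosen, define on $L$
$$Vz=\hat Vz,\qquad Uz=\hat Uz-\sum_{j\in J}\eta_j\big(z(k_j)-P_{K_j}z(k_j)\big)\otimes k_j.\tag{3.7}$$
Put $\eta_j=0$ for $j\notin J$. Both mappings fix $0$.

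We have $x-P_{K_j}x=\max\{\langle\nu_j,x\rangle-b_j,0\}\nu_j$. Therefore, for any $z,z'\in L$,
$$Uz-Uz'=(\hat U-\Lambda)(z-z'),\tag{3.8}$$
where the linear operator $\Lambda$ depends on $z$ and $z'$. It acts on $H\otimes k_j$, $j\in J$, as a self-adjoint operator between $0$ and $\eta_jI$, and it vanishes on the orthogonal complement of these spaces. Since $\hat U$ is the identity on these spaces, $\|\hat U-\Lambda\|\le1$. In particular, $U$ is nonexpansive.

**Step 2.** We choose the parameters and estimate the transport between copies of $H$.

In $\psi_j^\pm$, replace $(G_j,P_{W_j})$ by $(U^{n_j},V)$ if $j$ is even, and by $(V^{n_j},U)$ if $j$ is odd. Let $\Psi_{ij}$ be the concatenation of these words that leads from the index $i$ to the index $j$ through consecutive indices.

For $j\in J$, put
$$Y_j=\operatorname{span}\{e_0,\dots,e_j\}\oplus N_0\oplus\dots\oplus N_{j-1}.$$
This finite-dimensional space is invariant under $\hat V$, and $Y_j\ominus\mathbb Re_j$ is invariant under $\hat U$. Let $\hat U_j$ be the operator on $Y_j$ that fixes $e_j$ and agrees with $\hat U$ on $Y_j\ominus\mathbb Re_j$. Let $P_j$ and $Q_j$ be the orthogonal projections onto
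$$\operatorname{span}\{k_0,k_2,\dots,k_{j-2},e_j\}\quad\text{and}\quad\operatorname{span}\{e_0,k_1,k_3,\dots,k_{j-1}\},$$
respectively. By Lemma 2.1(3), there is an integer $s_j$ such that, on $Y_j$,
$$\|\hat U_j^{s_j}-P_j\|\le j^{-2},\qquad\|\hat V^{s_j}-Q_j\|\le j^{-2}.\tag{3.9}$$
Put $\Pi_j=(V^{s_j}U^{s_j})^j$, and let $\ell_j$ be the length of the word $\Pi_j\Psi_{0j}$.

The numbers $s_j$ and $\ell_j$ depend only on $n_0,\dots,n_{j-1}$, and all the $m_j$ are already fixed. We can therefore choose $n_0,n_1,\dots$ successively, and afterwards the $\eta_j$, so that

**(i)** $m_j(\tau_{j-1}+\tau_{j+1})\le\varepsilon_j$ for $j\ge0$;

**(ii)** $\ell_j\tau_j\le1/j$ for $j\in J$;

**(iii)** $m_jn_j(\eta_{j-1}+\eta_j)\le\varepsilon_j$ for $j\ge0$.

We claim that for all $x,x'\in H$,
$$\|\Psi_{ij}(x\otimes e_i)-\Psi_{ij}(x'\otimes e_i)-(x-x')\otimes e_j\|\le\sigma_{\min\{i,j\}}\|x-x'\|.\tag{3.10}$$
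By (3.8), the difference of two orbits evolves by linear operators of norm at most one, each of the form $\hat V$ or $\hat U-\Lambda$. Consider the part of this product that comes from $\psi_l^\pm$.

On $H\otimes E_l$, the operator $\hat U$ or $\hat V$ that replaces $P_{W_l}$ differs from it by at most $\tau_{l-1}+\tau_{l+1}$. The other operator equals $G_l^{1/n_l}$ there. The restriction of any $\Lambda$ to this space has norm at most $\eta_{l-1}+\eta_l$.

Telescope along the trajectory of the original word $\psi_l^\pm$, with each $G_l$ split into $n_l$ equal factors. This trajectory stays in $H\otimes E_l$. By (3.6), (i) and (iii), the part under consideration moves $y\otimes e_l$ to $y\otimes e_{l+1}$, or back, with error at most $3\varepsilon_l\|y\|$. Since $\sum_{l\ge r}3\varepsilon_l=\sigma_r$, (3.10) follows.

**Step 3.** We show that the unwanted components created by $\Psi_{0j}$ can be removed.

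For $j\in J$, define $f_j:H\to H$ by $f_j(x)=[\Psi_{0j}(x\otimes e_0)](e_j)$. We prove that there are numbers $\gamma_j\to0$ with
$$\|\Pi_j\Psi_{0j}(x\otimes e_0)-f_j(x)\otimes e_j\|\le\gamma_j\|x\|.\tag{3.11}$$

Define $U_j$ on $H\otimes Y_j$ by (3.7), with $\hat U_j$ in place of $\hat U$. The vectors $k_i$ with $i\ge j$ are orthogonal to $Y_j$. So $U_j$ is a nonexpansive self-mapping of $H\otimes Y_j$ that fixes $0$, and $\|Uz-U_jz\|\le\tau_j\|z\|$ there. By (ii), replacing $U$ with $U_j$ changes each of $\Psi_{0j}(x\otimes e_0)$ and $\Pi_j\Psi_{0j}(x\otimes e_0)$ by at most $\|x\|/j$.

The powers of $U_j$ and $\hat U_j$ differ only in the components along $k_i$, $i\in J$, and $Q_j$ annihilates these components. Thus (3.9) gives
$$\|V^{s_j}U_j^{s_j}z-Q_jP_jz\|\le2j^{-2}\|z\|,\quad\forall z\in H\otimes Y_j.$$
The $j$-th powers of these two mappings therefore differ by at most $2\|z\|/j$.

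Put $c_j=\langle k_{j-1},e_j\rangle$. The only nonzero inner products between the spanning vectors of $P_j$ and those of $Q_j$ are $c$ and $c_j$. Hence
$$(Q_jP_j)^j=c^{2j-1}\langle\cdot,k_0\rangle e_0+c_j^{2j-1}\langle\cdot,e_j\rangle k_{j-1}.$$
We have $c<1$, $\|k_{j-1}-e_j\|<\varepsilon_{j-1}$ and $j\varepsilon_{j-1}\to0$. So (3.11) holds with
$$\gamma_j=\frac4j+\|(Q_jP_j)^j-\langle\cdot,e_j\rangle e_j\|\to0.$$

**Step 4.** We show that the data can be returned to $H\otimes e_0$.

On $H\otimes k_j$, $j\in J$, the powers of $U$ converge to $P_{K_j}$. On the orthogonal complement of these spaces, $U$ is linear. By Lemma 2.1(3) and dominated convergence for series,
$$U^mz\to z(k_0)\otimes k_0+\sum_{j\in J}P_{K_j}z(k_j)\otimes k_j.$$
The powers of $\hat V$ converge pointwise to the projection onto the closed span of $e_0,k_1,k_3,\dots$. Consequently,
$$\lim_{r\to\infty}\lim_{m\to\infty}V^rU^mz=c\,z(k_0)\otimes e_0,\quad\forall z\in L.\tag{3.12}$$
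Define $g_j:H\to H$ by $g_j(y)=c\,[\Psi_{j0}(y\otimes e_j)](k_0)$. Then, for every tuple $\mathbf y$ in $H$,
$$\Delta(\mathbf y\otimes e_j,\ g_j(\mathbf y)\otimes e_0)=0.\tag{3.13}$$
Since $c<1$, (3.12) also shows that $Fix(U)\cap Fix(V)=\{0\}$.

**Step 5.** We show that $U,V$ generate $T$.

Let $\mathbf y$ be a tuple with entries of norm at most $R$. We claim that every nonexpansive $S:H\to H$ with $S0=0$ satisfies
$$\Delta(\mathbf y\otimes e_j,\ S\mathbf y\otimes e_j)\le2\sigma_jR.\tag{3.14}$$

First let $S$ be a product of $p$ projections onto half-spaces from our list. All intermediate tuples then have entries of norm at most $R$. Fix $l>j$. By (3.10), passing from $e_j$ to $e_l$ at the beginning and back at the end contributes at most $2\sigma_jR$ to $\Delta$.

For each factor $P_K$ of $S$, choose $i\in J$ with $i\ge l$ and $K_i=K$. Pass from $e_l$ to $e_{i+1}$, which is within $\varepsilon_i$ of $k_i$. Use the limit $U^m(y\otimes k_i)\to P_Ky\otimes k_i$, and return to $e_l$. This contributes at most $2(\sigma_l+\varepsilon_i)R\le4\sigma_lR$.

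The total is at most $2\sigma_jR+4p\sigma_lR$, and letting $l\to\infty$ proves (3.14) for such $S$. The projection of a given point onto a half-space depends continuously on $(\nu,b)$. So the density of our list and Lemma 2.4(1) give (3.14) in general.

By (3.10), $f_j-I$ is $\sigma$-Lipschitz. Likewise $g_j-c^2I$ is $\sigma$-Lipschitz, so $g_j-I$ is $2\sigma$-Lipschitz. By Banach's contraction principle, $f_j$ and $g_j$ are bijections of $H$ with $(1-2\sigma)^{-1}$-Lipschitz inverses. They fix $0$. Since $\rho\le(1-2\sigma)^2$, the mapping
$$S_j=g_j^{-1}Tf_j^{-1}$$
is nonexpansive and fixes $0$.

Let $\mathbf x$ have entries of norm at most $R$. The same is then true of $f_j(\mathbf x)$. Apply (3.11), then (3.14) with $S=S_j$, and then (3.13). Since $g_jS_jf_j=T$, we obtain
$$\Delta(\mathbf x\otimes e_0,\ T\mathbf x\otimes e_0)\le(\gamma_j+2\sigma_j)R,\quad\forall j\in J.$$
Let $j\to\infty$ and apply Lemma 2.2.

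**Step 6.** Finally, we realize $U,V$ in the form (3.1).

Work in $L\oplus L$, and put $C_0=L\oplus\{0\}$. We use the classical dilation of a positive contraction $G$ to a projection (see [16]). The mapping $z\mapsto(G^{1/2}z,(I-G)^{1/2}z)$ is an isometry, and the projection of $(z,0)$ onto its range has first component $Gz$. Let $C_1$ be this range for $G=V$.

Write $L=L'\oplus\bigoplus_{j\in J}(H\otimes k_j)$. The mapping $U$ acts separately on these summands, and it is a positive contraction on $L'$. In $L'\oplus L'$, take the subspace just described for $U|_{L'}$. In the double of $H\otimes k_j$, identified with $H\oplus H$, take the half-space
$$\big\{(x,x'):\sqrt{\eta_j}\,\langle\nu_j,x\rangle+\sqrt{1-\eta_j}\,\langle\nu_j,x'\rangle\le\sqrt{\eta_j}\,b_j\big\}.$$
The projection of $(x,0)$ onto it has first component $x-\eta_j(x-P_{K_j}x)$.

Let $C_2$ be the set of points whose components lie in these sets. Each of the sets contains $0$, so $C_2$ is nonempty, closed and convex, and $P_{C_2}$ acts componentwise. This gives (3.1). The origin lies in all three sets. Any common point is fixed by $U$ and $V$, so it equals $0$ by Step 4. ∎

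The next theorem shows that the number of sets cannot be reduced. It also shows that the empty intersection in Theorem 3.1 and the restriction $\rho<1$ in Theorem 3.2 are necessary.

**Theorem 3.3.** *Let $H\ne\{0\}$ be a closed subspace of a Hilbert space $\tilde H$, let $C$ be the closed unit ball of $H$, and let $0<\rho\le1$.*

(1) *Two metric projections of $\tilde H$ cannot generate all $\rho$-Lipschitz self-mappings of $C$ that fix $0$.*

(2) *The projections onto finitely many closed convex subsets of $\tilde H$ with a common point cannot generate $-I$ on $C$.*

*Proof.* Fix a unit vector $e\in H$.

(1) For $i=1,2,3$, define
$$T_ix=\rho\min\Big\{\max\Big\{\langle x,e\rangle-\frac{i-1}3,\,0\Big\},\,\frac13\Big\}e.$$
These mappings belong to the stated class. Suppose that each is a limit of words in two projections. Projections are idempotent, so we may assume that the words alternate.

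After passing to subsequences, the words for two of the mappings, say $T_i$ and $T_j$, all apply the same projection first. Passing to a further subsequence and exchanging $i,j$ if necessary, we may assume that the $n$-th word for $T_i$ extends the $n$-th word for $T_j$. By nonexpansiveness,
$$\|T_ix-T_iy\|\le\|T_jx-T_jy\|,\quad\forall x,y\in C.$$
For $x=(i-1)e/3$ and $y=ie/3$, this reads $\rho/3\le0$, a contradiction.

(2) Let $z$ be a common point. If all the sets contain $e$ and $-e$, no word moves these points. Otherwise, let $\kappa$ be the least positive value of $\operatorname{dist}(e,K)^2+\operatorname{dist}(-e,K)^2$ over the finitely many sets $K$.

If a word $w$ moves the pair $(e,-e)$, apply Lemma 2.1(1) to the first letter that moves it. Later letters do not increase distances to $z$, so
$$\|we-z\|^2+\|w(-e)-z\|^2\le\|e-z\|^2+\|-e-z\|^2-\kappa.$$
Hence $(we,w(-e))$ cannot approach $(-e,e)$. ∎

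We now return to the questions raised by the iteration of [1].

**Corollary 3.4.** *In the setting of Theorem 3.1 or Theorem 3.2, put $A=I-U$ and $B=I-V$ on the Hilbert space $C_0$. Then the following hold.*

(1) *$A$ and $B$ are $1$-inverse strongly monotone gradients of convex functions, and $B$ is linear.*

(2) *For every mapping $T$ covered by the theorem, every compact subset $K$ of its domain and every $\varepsilon>0$, there are $a_1,\dots,a_N\in(0,1)$ such that the iteration*
$$x_{n+1}=x_n-\big(a_nAx_n+(1-a_n)Bx_n\big)$$
*satisfies $\|x_{N+1}-Tx_1\|<\varepsilon$ for all $x_1\in K$.*

(3) *$U$ and $V$ are proximal mappings, that is, resolvents of problem (1.1) in which only the term with $\varphi$ is present.*

(4) *In the setting of Theorem 3.2, $VI(C_0,aA+(1-a)B)=\{0\}$ for every $a\in(0,1)$.*

*Proof.* By (3.1) and Lemma 2.1(1), $U$ and $V$ are firmly nonexpansive on $C_0$. Hence so are $A$ and $B$. They are the gradients of the restrictions to $C_0$ of $\frac12\operatorname{dist}(\cdot,C_2)^2$ and $\frac12\operatorname{dist}(\cdot,C_1)^2$. This proves (1).

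The iteration in (2) is $x_{n+1}=a_nUx_n+(1-a_n)Vx_n$, so weights in $\{0,1\}$ produce all words. For fixed $N$, the point $x_{N+1}$ depends uniformly continuously on $(a_1,\dots,a_N,x_1)\in[0,1]^N\times K$. The weights can therefore be moved into $(0,1)$.

The mapping $U$ is the gradient on $C_0$ of the convex function
$$\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,C_2)^2=\sup_{z\in C_2}\big(\langle x,z\rangle-\tfrac12\|z\|^2\big),$$
and similarly for $V$. By Moreau's theorem [17], a nonexpansive gradient of a convex function is the proximal mapping of a proper lower semicontinuous convex function. This proves (3).

Assertion (4) follows from (1.2) and $Fix(U)\cap Fix(V)=\{0\}$. ∎

**Corollary 3.5.** *Let $C$ be a nonempty closed convex subset of the unit ball of $\mathbb R^d$. Let $T_n:C\to C$, $n\ge1$, be nonexpansive, and let $\varepsilon>0$. For the three sets of Theorem 3.1 there are indices $i_1,i_2,\dots\in\{0,1,2\}$ and times $N_1<N_2<\cdots$ such that*
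$$\|P_{C_{i_{N_n}}}\cdots P_{C_{i_1}}x-T_n\cdots T_1x\|\le\varepsilon,\quad\forall x\in C,\ \forall n\ge1.$$

*Proof.* Apply Theorem 3.1 to $T_nP_C$ to get a word $w_n$ with $\sup_{x\in C}\|w_nx-T_nx\|\le2^{-n}\varepsilon$. We may assume that $w_n$ is nonempty, since $P_{C_0}$ is the identity on $C$. Concatenate these words. By nonexpansiveness, the total error is at most the sum of the individual errors. ∎

Corollary 3.5 applies to any sequence of equilibrium resolvents, nonexpansive $S$-mappings and anchored convex combinations of them on such a set $C$. In particular, it applies to the iteration of [1] on $C$. The three sets depend only on $d$, and all data of the problem are carried by the order of the projections.

## References

[1] W. Khuangsatung, S. Suantai, A. Kangtunyakarn, The modification of generalized mixed equilibrium problems for convergence theorem of variational inequality problems and fixed point problems, Thai J. Math. 19 (1) (2021) 271–296.

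[2] A. Kangtunyakarn, A new iterative scheme for fixed point problems of infinite family of $\kappa_i$-pseudo contractive mappings, equilibrium problem, variational inequality problems, J. Glob. Optim. 56 (4) (2013) 1543–1562.

[3] C. Davis, Generators of the ring of bounded operators, Proc. Amer. Math. Soc. 6 (1955) 970–972.

[4] T. Oikhberg, Products of orthogonal projections, Proc. Amer. Math. Soc. 127 (1999) 3659–3669.

[5] I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965) 239–244.

[6] J.M. Dye, S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, Nonlinear Anal. 18 (1992) 199–207.

[7] A. Paszkiewicz, The Amemiya–Ando conjecture falls, arXiv:1203.3354 (2012).

[8] E. Kopecká, V. Müller, A product of three projections, Studia Math. 223 (2014) 175–186.

[9] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017) 271–286.

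[10] A. Goujon, Universality of certifiably 1-Lipschitz ReLU networks, arXiv:2611.37762 (2026).

[11] D. Murari, T. Furuya, C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560 (2026).

[12] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[13] R. Alexander, Lipschitzian mappings and total mean curvature of polyhedral surfaces. I, Trans. Amer. Math. Soc. 288 (1985) 661–678.

[14] K. Bezdek, R. Connelly, Pushing disks apart—the Kneser–Poulsen conjecture in the plane, J. Reine Angew. Math. 553 (2002) 221–236.

[15] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[16] P.R. Halmos, Normal dilations and extensions of operators, Summa Brasil. Math. 2 (1950) 125–134.

[17] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.
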